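\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Rs}{R_{\mathrm{sel}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Truthful Online Preference Aggregation with Constant Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowdsourcing platform that fine-tunes a large language model (LLM) must combine preference reports from workers who care about the weights they receive. Hao and Duan gave a truthful weighting mechanism with regret $\cO(\sqrt{T\ln N})$ for $N$ workers and $T$ time slots. With honest workers, however, the regret need not grow with $T$ at all. We close this gap. When workers regard prompts as independent, we give a deterministic truthful mechanism with regret at most $2\ln N$ at every horizon, which is optimal up to a constant factor. A randomized variant allows correlated prompts and has expected regret at most $4\ln N$. We then consider forward-looking workers who care about their normalized weights. For them we obtain exact truthfulness with regret $\cO(\ln N\sqrt{T\ln(NT)})$ under full feedback, and $\cO(\sqrt{NT\ln T})$ when one worker reports per slot. The previous bounds were $\tilde{\cO}(\sqrt{NT})$ and $\tilde{\cO}(N^{1/3}T^{2/3})$, and their factors $\sqrt N$ and $T^{2/3}$ had been conjectured to be necessary.
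\end{abstract}

\section{Introduction}

Mobile applications such as navigation and spectrum sensing can keep an LLM up to date by asking crowdsourcing workers to compare its responses. The platform averages their reports and reweights the workers once the true system state is known. Since a weight brings influence or payment, a worker may choose his report to raise it.

Hao and Duan \cite{HD} model this interaction as a dynamic Bayesian game. Their main theorem shows that a weight update linear in the squared loss, which is truthful, has regret at most $3\sqrt{T\ln N/2}$. The exponential update of Hedge has regret $2\ln N$ with honest workers \cite{KW}, but it rewards exaggeration. This raises a first question.
\begin{itemize}
\item \textit{Q1. Can a truthful weighted average have regret that does not grow with $T$?}
\end{itemize}

In \cite{HD} a worker values his raw weight. His effect on the aggregate, however, is his \emph{share} of the total weight. For workers who value their shares in all future slots, the best exactly truthful mechanisms we know of are those of Komiyama, Mehta and Mortazavi \cite{KMM}. Their regret is $\cO(\sqrt{NT}\ln T)$ under full feedback and $\cO(N^{1/3}T^{2/3}\ln T)$ with one report per slot. These authors conjecture that truthfulness forces the factor $\sqrt N$ in the first bound and $T^{2/3}$ in the second.
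\begin{itemize}
\item \textit{Q2. Does truthfulness for share-seeking workers cost a polynomial factor in regret?}
\end{itemize}

Both questions face the same difficulty. Good learning rules are nonlinear in the losses, and nonlinearity gives a worker a reason to seek or avoid risk. Our results are as follows.

\begin{itemize}
\item \textit{Limit of the linear update:} The mechanism of \cite{HD} has worst-case regret $\Omega(\sqrt T)$ for every step size (Lemma~\ref{L1}).

\item \textit{Truthfulness with optimal regret:} Multiplying all Hedge weights by a suitable common factor makes them truthful and keeps the regret at $2\ln N$ (Theorem~\ref{T1}). This mechanism is deterministic and needs workers to regard prompts as independent. One public coin per slot removes that assumption, with expected regret $4\ln N$ (Proposition~\ref{P2}). No mechanism has worst-case regret $o(\ln N)$.

\item \textit{Extension to share-seeking workers:} We obtain regret $4\ln N$ if workers look one slot ahead (Proposition~\ref{P3}), and $\cO(\ln N\sqrt{T\ln(NT)})$ if they look arbitrarily far ahead (Theorem~\ref{T2}). The latter disproves the first conjecture of \cite{KMM}.

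\item \textit{Extension to limited worker feedback:} We show that the limited-feedback mechanism of \cite{HD} can have linear regret (Lemma~\ref{L3}). We give a replacement that is truthful for shares and has expected regret $\cO(\sqrt{NT\ln T})$ (Theorem~\ref{T3}). This disproves the second conjecture of \cite{KMM}.
\end{itemize}

Section~\ref{S2} discusses earlier work, Section~\ref{S3} sets up the model, and Section~\ref{S4} examines the benchmarks. Section~\ref{S5} contains the main theorem. Sections~\ref{S6} and~\ref{S7} give the two extensions, and Section~\ref{S8} lists open problems. The paper is theoretical and reports no experiments.

\section{Related Work}\label{S2}

Four lines of work bear on our results.

\textit{Workers who value raw weights.} Roughgarden and Schrijvers \cite{RS} introduced online prediction with selfish experts. They showed that a multiplier depending on an expert's own report and the outcome is truthful exactly when it is a proper scoring rule \cite{GR}, and that the linear update qualifies for the squared loss. Hao and Duan \cite{HD} use this update with several prompts per slot and a long-term utility. Both analyses give regret of order $\sqrt{T\ln N}$. Our constant-regret mechanisms leave this class by using either the other reports or a shared coin.

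\textit{Workers who value shares.} Freeman et al.\ \cite{FPPV} proposed the Weighted-Score Update, which is truthful for workers who look one slot ahead and has regret $\cO(\sqrt{T\ln N})$. They leave open the gap to $\cO(\ln N)$ for the squared loss, which Proposition~\ref{P3} closes. For forward-looking workers, Frongillo et al.\ \cite{FGTW} obtain $\cO(\sqrt T)$ regret with approximate truthfulness. Exact truthfulness was obtained in \cite{KMM} from the event lotteries of Witkowski et al.\ \cite{WFVPK}. We use the belief model of these last two papers.

\textit{Limited feedback.} For workers who look one slot ahead, Zimmert and Marinov \cite{ZM} improved the $T^{2/3}$ rate of \cite{FPPV} to $\cO(\sqrt{NT})$. The closest work in technique is that of Hu and Simchi-Levi \cite{HS}. They combine a randomized importance-weighted estimator with a modified Tsallis regularizer to obtain an ex-post monotone allocation rule for advertising, with regret $\cO(\sqrt{NT\ln(2N)})$. Section~\ref{S7} uses ingredients of the same two kinds, and we claim no priority for that combination. Their logarithmic factor is smaller than ours. Their guarantee concerns the response of the cumulative allocation to a bid, whereas we need the response of each future selection probability to one slot's loss, after every history. We do not know whether their rule has this property.

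\textit{Tools from online learning and mechanism design.} The regret calculation in Theorem~\ref{T1} is that of Kivinen and Warmuth \cite{KW}; the new part is truthfulness. Section~\ref{S6} draws on the product form of the Prod algorithm \cite{CMS}, on stochastic smoothing of potentials \cite{ALST}, and on the use of one agent to absorb a budget imbalance \cite{GL}. The regret calculation in Section~\ref{S7} is the standard one for the Tsallis potential \cite{AB,ALT}.

\section{System Model and Problem Formulation}\label{S3}

We first restate the model of \cite{HD} in shorter notation and then define the properties we seek.

\subsection{System Model}

There are $N\ge2$ workers and $T\ge2$ slots. Slot $t$ has $m_t$ prompts with ground-truth state $p^t\in\{0,1\}^{m_t}$. For $x\in\mathbb R^{m_t}$, write $\|x\|^2=\frac1{m_t}\sum_jx_j^2$. Each slot has three stages.

\textit{1) Stage I. Feedback:} Worker $i$ has a private preference $b_i^t\in[0,1]^{m_t}$ and reports $r_i^t\in[0,1]^{m_t}$.

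\textit{2) Stage II. Aggregation:} The platform holds weights $w_i^t>0$, with $w_i^1=1$. It fine-tunes the LLM on the labels
\begin{equation}\label{agg}
\bar r^t=\sum_i\pi_i^tr_i^t,\qquad \pi_i^t=\frac{w_i^t}{\sum_kw_k^t}.
\end{equation}
We call $\pi_i^t$ the share of worker $i$.

\textit{3) Stage III. Reweighting:} The platform observes $p^t$, computes the losses $\ell_i^t=\|r_i^t-p^t\|^2\in[0,1]$, and chooses $w^{t+1}$ from the history.

With $L^*=\min_i\sum_t\|b_i^t-p^t\|^2$, the aggregation regret and the selection regret are
\[
R(T)=\sum_{t=1}^T\|\bar r^t-p^t\|^2-L^*,\qquad
\Rs(T)=\sum_{t=1}^T\langle\pi^t,\ell^t\rangle-L^* .
\]
The second applies when the platform follows one worker drawn from $\pi^t$. By convexity, $R(T)\le\Rs(T)$. Our upper bounds hold under truthful reporting for every fixed sequence of preferences and states. Expectations in these bounds are over the platform's randomness.

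\subsection{Dynamic Bayesian Game Formulation}

Worker $i$ regards the pairs $(p^t,r_{-i}^t)$ of states and other workers' reports as independent across slots and independent of the platform's random seeds, with $\E[p^t]=b_i^t$. We call any such belief \emph{general}. It permits arbitrary correlation within a slot. A belief is \emph{simple} if, in addition, the other reports are fixed, as in \cite[Definition~1]{HD}, and the coordinates of $p^t$ are independent.

\begin{definition}[Truthfulness]\label{D1}
A mechanism is \emph{weight-truthful} for a class of beliefs if the following holds for every worker $i$, every belief in the class, all $s<t\le T+1$, and every history before slot $s$. Among all history-dependent strategies, truthful reporting in slots $s,\dots,t-1$ maximizes the conditional expectation of $w_i^t$, and any misreport in slot $s$ is strictly worse. It is \emph{share-truthful} if the same holds for $\pi_i^t$.
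\end{definition}

Weight-truthfulness implies truthfulness for the utility $\E\sum_tw_i^t$ of \cite{HD}. Requiring it for each $w_i^t$ rules out degenerate solutions, such as running Hedge and using the last weight as a side payment. A share-truthful mechanism is also weight-truthful, with $w^t=N\pi^t$. For general beliefs and $m_t=1$, share-truthfulness implies the incentive compatibility of \cite{KMM}.

Any strategy can be replaced by the truth one slot at a time, going backward from slot $t-1$. It therefore suffices to check that $b_i^s$ is the unique best report in slot $s$ when worker $i$ is truthful afterward. All our proofs use this reduction.

\begin{definition}[Constant Regret]
A mechanism has constant regret if $\E R(T)$ is bounded by a function of $N$ alone, for all $T$ and all instances.
\end{definition}

\section{Benchmark Schemes}\label{S4}

Each of the two standard updates has only one of these two properties.

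\subsection{Benchmark 1: Linear Update}

The mechanism of \cite{HD} sets $w_i^{t+1}=w_i^t(1-\alpha\ell_i^t)$. It is weight-truthful, but no choice of $\alpha$ improves its rate in $T$.

\begin{lemma}\label{L1}
For $N=2$, every $T\ge4$ and every $\alpha\in(0,1)$, there is an instance on which the linear update has $R(T)\ge\sqrt{\lfloor T/4\rfloor}/108$.
\end{lemma}

Appendix~\ref{A1} contains the proof. A small step learns too slowly. A large step favors a worker with steady losses over a better worker whose losses fluctuate.

\subsection{Benchmark 2: Hedge}

Hedge sets $w_i^{t+1}=w_i^te^{-\ell_i^t/2}$. It is not truthful \cite[Lemma~2]{HD}. With honest workers its regret is at most $2\ln N$, and the usual halving argument, recalled in Appendix~\ref{A1}, shows that this order is the best possible.

\begin{lemma}\label{L2}
If $T\ge\lfloor\log_2N\rfloor$, every mechanism has $\E R(T)\ge\frac14\lfloor\log_2N\rfloor$ on some instance.
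\end{lemma}

\section{Constant-Regret Mechanism Design and Analysis}\label{S5}

A factor common to all weights cancels in \eqref{agg}, but it still affects each worker's utility. We use a common factor that is a product of one term per report. A worker controls only his own terms, and we choose them to cancel his gain from exaggeration exactly.

\begin{definition}[Compensated Hedge Mechanism]\label{D3}
In slot $t$, let $\lambda=1/(2m_t)$ and define, for $b,r\in[0,1]$,
\[
\psi_t(b,r)=\frac{be^{\lambda(2r-1)}}{1-b+be^{\lambda(2r-1)}},\qquad
g_t(r)=\exp\Big(2\lambda\int_{1/2}^r\big(u-\psi_t(u,u)\big)\,du\Big).
\]
The platform sets
\begin{equation}\label{ch}
w_i^{t+1}=w_i^t\,G_t\,e^{-\ell_i^t/2},\qquad G_t=\prod_{k=1}^N\prod_{j=1}^{m_t}g_t(r_{k,j}^t).
\end{equation}
\end{definition}

The mechanism does not use $T$. Beyond the cost of Hedge, it needs $Nm_t$ evaluations of a scalar function per slot.

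\begin{proposition}\label{P1}
The mechanism in Definition~\ref{D3} is weight-truthful for simple beliefs.
\end{proposition}

Appendix~\ref{A2} contains the proof. It shows that $g_t(r)e^{-\lambda(r-p)^2}$ is a strictly proper scoring rule. We can now state the main theorem.

\begin{theorem}\label{T1}
The mechanism in Definition~\ref{D3} satisfies
\[
R(T)\le2\ln N
\]
for every $T$ and every instance. By Lemma~\ref{L2}, the optimal worst-case regret of a mechanism that is weight-truthful for simple beliefs is therefore $\Theta(\ln N)$ whenever $T\ge\log_2N$.
\end{theorem}

\textit{Proof.} By Proposition~\ref{P1}, $r_i^t=b_i^t$. The factors $G_s$ cancel in \eqref{agg}, so
\[
\pi_i^t=\frac1{W_t}\exp\Big(-\frac12\sum_{s<t}\ell_i^s\Big),\qquad W_t=\sum_k\exp\Big(-\frac12\sum_{s<t}\ell_k^s\Big).
\]
The second derivative of $x\mapsto e^{-\|x-p^t\|^2/2}$ in direction $v$ has the sign of
\[
\Big(\frac1{m_t}\sum_j(x_j-p_j^t)v_j\Big)^2-\|v\|^2 .
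\]
On $[0,1]^{m_t}$ this is nonpositive, by the Cauchy--Schwarz inequality and $\|x-p^t\|\le1$. Jensen's inequality then gives
\[
\frac{W_{t+1}}{W_t}=\sum_i\pi_i^te^{-\ell_i^t/2}\le e^{-\|\bar r^t-p^t\|^2/2}.
\]
Multiply over $t$, and use $W_1=N$ and $W_{T+1}\ge e^{-L^*/2}$. $\hfill\square$

Proposition~\ref{P1} uses independence between prompts, which the linear update does not need. We can remove this assumption with two multipliers. Their arithmetic mean is the linear update, and it determines the incentives. Their geometric mean is proportional to a Hedge update, and it drives the learning.

\begin{proposition}[Correlated beliefs]\label{P2}
After each slot, draw one fair sign $\zeta_t\in\{-1,1\}$ for all workers, and set
\begin{equation}\label{coin}
w_i^{t+1}=w_i^t\Big(1-\tfrac14\ell_i^t+\zeta_t\sqrt{(1-\tfrac14\ell_i^t)^2-\tfrac14e^{-\ell_i^t/2}}\Big).
\end{equation}
The multipliers lie in $(0,2)$. The mechanism is weight-truthful for general beliefs, and $\E R(T)\le4\ln N$ for every $T$.
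\end{proposition}

Appendix~\ref{A3} contains the proof. Under \eqref{coin}, a worker's weight does not depend on anyone else's report. His expected weights are exactly those of \cite{HD} with $\alpha=1/4$.

\section{Extension to Share-Seeking Workers}\label{S6}

A common factor has no effect on a worker who values his share. We treat first workers who look one slot ahead and then fully forward-looking workers.

\subsection{Workers Who Look One Slot Ahead}

Here only the latest loss has to enter linearly. We take one step of the Weighted-Score Update \cite{FPPV}, but always from the current Hedge distribution, so that the linearization errors do not accumulate in the weights.

\begin{proposition}\label{P3}
Let $q^t$ be the probability vector with $q_i^t\propto\exp(-\frac14\sum_{s<t}\ell_i^s)$. Set $\pi^1=q^1$ and
\[
\pi_i^{t+1}=q_i^t\Big(1+\tfrac14\big(\langle q^t,\ell^t\rangle-\ell_i^t\big)\Big).
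\]
For general beliefs, $r_i^t=b_i^t$ uniquely maximizes the conditional expectation of $\pi_i^{t+1}$. Moreover, $R(T)\le4\ln N$ for every $T$.
\end{proposition}

This is also proved in Appendix~\ref{A3}.

\subsection{Forward-Looking Workers}

For share-truthfulness, it suffices that $\pi_i^t$ be affine in each $\ell_i^s$, with a negative slope that does not depend on slot $s$. We build such shares from a smooth learning rule.

Write $\partial_v$ for the derivative in direction $v\in\mathbb R^N$, and $e^{\partial_v}$ for the shift $g\mapsto g(\cdot+v)$. These operators commute. With $D_s=\eta\partial_{\ell^s}$, a rule $f_i(\eta\sum_s\ell^s)$ can be written as $[\prod_se^{D_s}f_i](0)$. Replacing each $e^{D_s}$ by $1+D_s$ would make it affine in every slot. The resulting high-order derivatives are too large to control, so we truncate the expansion. The truncation keeps exact affinity in the losses of worker $i$ and of worker $N$, who receives the remaining share.

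Set
\[
K=\lceil2\log_2(NT)\rceil,\qquad\eta=\frac1{8\sqrt{KT}} .
\]
Let $\xi\in\mathbb R^N$ have independent coordinates with density $\kappa(x)\propto(\sin x/x)^{2K}$, and define
\[
\Phi(z)=-\E\ln\sum_ke^{-z_k-\xi_k},\qquad f_i=\partial_i\Phi .
\]

\begin{definition}[Linearized Share Mechanism]\label{D4}
For a worker $i<N$, let
\[
A_s=\eta(\ell_i^s\partial_i+\ell_N^s\partial_N),\qquad B_s=D_s-A_s,\qquad C_s=e^{B_s}-1-B_s .
\]
For $H\subseteq[T]$ and smooth $g$, let
\begin{equation}\label{Q}
\mathcal Q_H^ig=\sum_{S\subseteq H,\ |S|\le K}(-1)^{|S|}\Big[\prod_{s\in S}C_s\prod_{s\in H\setminus S}(e^{B_s}+A_s)\,g\Big](0).
\end{equation}
Put $F_i^t=\mathcal Q_{[t-1]}^if_i$ for $i<N$, and $F_N^t=1-\sum_{i<N}F_i^t$. With $\bar\ell^s=\frac1N\sum_k\ell_k^s$, the shares are
\begin{equation}\label{share}
\pi_i^t=\Big(1-\frac1T\Big)F_i^t+\frac1{NT}\Big(1+\frac1{2T}\sum_{s<t}(\bar\ell^s-\ell_i^s)\Big).
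\end{equation}
\end{definition}

Without the restriction $|S|\le K$, \eqref{Q} would equal $[\prod_{s\in H}(1+D_s)g](0)$. The last term in \eqref{share} outweighs the truncation error in both the shares and their slopes.

\begin{proposition}\label{P4}
The shares in Definition~\ref{D4} are positive and sum to one. The mechanism is share-truthful for general beliefs.
\end{proposition}

\begin{theorem}\label{T2}
The mechanism in Definition~\ref{D4} satisfies
\[
R(T)\le\Rs(T)\le8(\ln N+4)\sqrt{T\lceil2\log_2(NT)\rceil}.
\]
\end{theorem}

Appendices~\ref{A4} and~\ref{A5} contain the proofs. Truthfulness and the bound on $\Rs$ use only that the loss is strictly proper and lies in $[0,1]$, so they hold in the setting of \cite{KMM}. Selection regret can be $\Omega(\sqrt{T\ln N})$ even with honest workers \cite{CL}. The bound on $\Rs$ is thus optimal up to logarithmic factors. The mechanism is explicit, but we do not claim that it can be evaluated in polynomial time.

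\section{Extension to Limited Worker Feedback}\label{S7}

Now the platform draws one worker $I_t\sim\pi^t$ in each slot and sees only his report. We measure performance by $\Rs$. In Definition~\ref{D1}, we also condition on worker $i$ being selected in slot $s$. The history may include all earlier random draws of the platform.

\subsection{Benchmark 3: Mixed Selection}

The mechanism in \cite[Definition~5]{HD} uses $w_i^t=(1-\beta)x_i^t+\beta$, with $x_i^1=1$. When worker $i$ is selected, $x_i^t$ is multiplied by $1-\frac{\alpha}{\pi_i^t}(1-\frac{\alpha}{\pi_i^t})\ell_i^t$. Theorem~2 of \cite{HD} asserts regret $\cO(\sqrt T)$ for $\alpha=\sqrt{\ln N/(7NT)}$ and $\beta=2N\alpha$. Its proof bounds $1/N$ by $2\beta/N$, which fails for $\beta<1/2$. The assertion itself also fails.

\begin{lemma}\label{L3}
For $N=2$, this mechanism has $\E\Rs(T)\ge(\frac18-o(1))T$ on an instance with constant losses.
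\end{lemma}

Appendix~\ref{A1} contains the proof. Even the best worker's weight decays to the floor $\beta$, and he then loses his advantage.

\subsection{Mechanism Design and Analysis}

A report changes later selection probabilities, and through them the noise in all later loss estimates. To control this indirect effect, we give the estimates a continuous random size.

Assume $T\ge16N\ln T$. This implies $T>22$ and hence $T>48N$. Set
\[
\Lambda=4\ln T,\quad\eta=\frac1{32\sqrt{T\Lambda}},\quad\nu=\frac\Lambda T,\quad\gamma=2N\nu\le\frac12,\quad\epsilon=\frac1{4T^3}.
\]
For $z\in\mathbb R^N$, let $q_j(z)=(\eta(z_j-c(z)))^{-2}$, where $c(z)<\min_jz_j$ is the unique number for which $\sum_jq_j(z)=1$. With $\bar z=\frac1N\sum_jz_j$, let
\[
\mu_j(z)=(1-\gamma)q_j(z)+2\nu+\epsilon(\bar z-z_j).
\]

\begin{definition}[Randomized-Step Selection Mechanism]\label{D5}
Start from $Z^1=0$. In slot $t$, draw $I_t$ from $\pi^t=\mu(Z^t)$. After observing his loss, independently draw $X_t\sim\mathrm{Bernoulli}(\ell_{I_t}^t)$ and $Y_t\sim\mathrm{Uniform}[0,2]$. With $e_j$ the $j$th unit vector, set
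\[
Z^{t+1}=Z^t+\frac{X_tY_t}{\pi_{I_t}^t}\,e_{I_t}.
\]
\end{definition}

\begin{proposition}\label{P5}
The mechanism in Definition~\ref{D5} is well defined and is share-truthful for general beliefs.
\end{proposition}

\begin{theorem}\label{T3}
For $T\ge16N\ln T$, the mechanism in Definition~\ref{D5} satisfies
\[
\E\Rs(T)\le131\sqrt{NT\ln T}.
\]
\end{theorem}

Appendices~\ref{A6} and~\ref{A7} contain the proofs, which again apply to every strictly proper loss in $[0,1]$. The bound is within $\cO(\sqrt{\ln T})$ of the $\Omega(\sqrt{NT})$ lower bound for honest workers \cite{ACFS}.

\section{Conclusion}\label{S8}

When workers value their raw weights, truthful aggregation achieves the same regret $\Theta(\ln N)$ as aggregation with honest workers. When they value their future shares, truthfulness costs at most logarithmic factors in selection regret, under both full and limited feedback.

We do not know whether a share-truthful mechanism can have aggregation regret $o(\sqrt T)$, or whether Proposition~\ref{P2} has a deterministic counterpart. It also remains to remove the extra logarithms in Theorems~\ref{T2} and~\ref{T3}, and to make Definition~\ref{D4} efficient.

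\appendices

\section{Proofs of Lemmas~\ref{L1}--\ref{L3}}\label{A1}

All three constructions have $m_t=1$. In the first and third, every state is $0$, so the preference $\sqrt\ell$ produces the loss $\ell$.

\textit{Lemma~\ref{L1}.} Let $n=\lfloor T/4\rfloor$ and $\rho_t=w_2^t/w_1^t$.

Suppose $\alpha<6/\sqrt n$. Use the losses $(0,1)$ in every slot. While $t-1\le1/(2\alpha)$, we have $\rho_t\ge1/2$, and the platform loses at least $1/9$. Hence $R(T)\ge\frac19\min\{T,1/(2\alpha)\}\ge\sqrt n/108$.

Suppose $\alpha\ge6/\sqrt n$. Let $c=1/(1+\sqrt{1-\alpha})\in[\frac12,1]$. Then $(1-\alpha c)^2=1-\alpha$ and $2c-1=\alpha c^2\ge\alpha/4$. Use three phases:
\begin{enumerate}
\item $n$ slots with losses $(0,1)$;
\item $n$ repetitions of the two slots $(c,1),(c,0)$;
\item $n$ slots with losses $(1,0)$.
\end{enumerate}
Any remaining slots have zero losses. Worker 1 loses at least $n\alpha/4$ more than worker 2 in total. In slot $t$ the platform loses at least $\ell_1^t/(1+\rho_t)^2\ge\ell_1^t(1-2\rho_t)$. In phase 1, $\ell_1^t=0$. In phase 2, $\rho_t\le(1-\alpha)^n\le1/(\alpha n)$. In phase 3, the values of $\rho_t$ sum to at most $1/\alpha$. Thus $R(T)\ge n\alpha/4-6/\alpha\ge\sqrt n/2$. $\hfill\square$

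\textit{Lemma~\ref{L2}.} Let $d=\lfloor\log_2N\rfloor$. Give each string in $\{0,1\}^d$ to some worker as his first $d$ preferences, and draw the first $d$ states independently and uniformly. Set all later preferences and states to $0$. Then $L^*=0$, while the platform loses at least $1/4$ in expectation in each of the first $d$ slots. Some realization of the states gives the claim. $\hfill\square$

\textit{Lemma~\ref{L3}.} Use the losses $(\frac14,1)$ in every slot, and take $T$ large. By induction, the weights stay in $[\beta,1]$, so $\pi_i^t\ge\beta/2=2\alpha$. Therefore
\[
\E[x_1^{t+1}\mid\text{past}]=x_1^t\Big(1-\frac\alpha4\Big(1-\frac\alpha{\pi_1^t}\Big)\Big)\le x_1^t\Big(1-\frac\alpha8\Big).
\]
For $t\ge T/2+1$, Markov's inequality gives $\Pr(x_1^t>\beta)\le e^{-\alpha T/16}/\beta=o(1)$. If $x_1^t\le\beta$, then $w_1^t\le2\beta\le2w_2^t$, so $\pi_2^t\ge1/3$. Finally, $\Rs(T)=\frac34\sum_t\pi_2^t$. $\hfill\square$

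\section{Proof of Proposition~\ref{P1}}\label{A2}

Fix $s<t$, and let worker $i$ be truthful after slot $s$. His later multipliers in \eqref{ch} are then independent of slots $1,\dots,s$ and have positive means. It remains to maximize the expected multiplier of slot $s$. Under a simple belief, with $\lambda=1/(2m_s)$, it equals
\[
\prod_{k\ne i}\prod_jg_s(r_{k,j}^s)\cdot\prod_jU(r_{i,j}^s,b_{i,j}^s),
\]
where
\[
U(r,b)=g_s(r)\big(be^{-\lambda(1-r)^2}+(1-b)e^{-\lambda r^2}\big)=g_s(r)e^{-\lambda r^2}\big(1-b+be^{\lambda(2r-1)}\big).
\]
The product over $k\ne i$ is a positive constant. Also $U>0$, and
\[
\partial_r\ln U(r,b)=2\lambda\big(r-\psi_s(r,r)\big)-2\lambda r+2\lambda\psi_s(b,r)=2\lambda\big(\psi_s(b,r)-\psi_s(r,r)\big).
\]
Since $\psi_s$ is strictly increasing in its first argument, this derivative has the sign of $b-r$. Each factor $U(\cdot,b)$ therefore has its unique maximum at $r=b$. $\hfill\square$

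\section{Proofs of Propositions~\ref{P2} and~\ref{P3}}\label{A3}

We use three elementary facts. First, under a general belief,
\begin{equation}\label{proper}
\E\|r-p^t\|^2=\|r-b_i^t\|^2+\E\|b_i^t-p^t\|^2 .
\end{equation}
Second, for a probability vector $q$, let $\Delta_t(q)=\frac12\sum_{i,k}q_iq_k\|r_i^t-r_k^t\|^2$. Expanding the square, and using $|\ell_i^t-\ell_k^t|\le2\|r_i^t-r_k^t\|$, we get
\begin{equation}\label{gap}
\Big\|\sum_iq_ir_i^t-p^t\Big\|^2=\langle q,\ell^t\rangle-\Delta_t(q),\qquad\Var_q(\ell^t)\le4\Delta_t(q).
\end{equation}
Third, $e^y\le1+y+0.6y^2$ for $|y|\le1/2$. If the coordinates of $x$ differ by at most $1/2$, it follows that
\begin{equation}\label{mgf}
\ln\sum_iq_ie^{-x_i}\le-\langle q,x\rangle+0.6\Var_q(x).
\end{equation}

\textit{Proposition~\ref{P2}.} On $[0,1]$, the function $2(1-\ell/4)e^{\ell/4}$ is decreasing and exceeds $1.9$. Define $h(\ell)>0$ by $\cosh h(\ell)=2(1-\ell/4)e^{\ell/4}$. The multiplier in \eqref{coin} is then $\frac12e^{-x_i^t}$, where
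\[
x_i^t=\ell_i^t/4-\zeta_th(\ell_i^t).
\]
Its two values are positive and have mean $1-\ell_i^t/4$, so both lie in $(0,2)$. Truthfulness follows from \eqref{proper} and independence across slots, as in Appendix~\ref{A2}.

Logarithmic differentiation gives $|h'|\tanh h=\frac{\ell/16}{1-\ell/4}\le\frac1{12}$. Since $\cosh h\ge1.9$ implies $\coth h\le1.2$, we have $|h'|\le0.1$. The coordinates of $x^t$ thus differ by at most $0.35$, and
\[
\E_{\zeta_t}\Var_{\pi^t}(x^t)=\tfrac1{16}\Var_{\pi^t}(\ell^t)+\Var_{\pi^t}(h(\ell^t))\le\big(\tfrac1{16}+\tfrac1{100}\big)4\Delta_t(\pi^t)=0.29\,\Delta_t(\pi^t).
\]
By \eqref{mgf} and \eqref{gap},
\[
\E_{\zeta_t}\ln\sum_i\pi_i^te^{-x_i^t}\le-\tfrac14\langle\pi^t,\ell^t\rangle+0.174\,\Delta_t(\pi^t)\le-\tfrac14\|\bar r^t-p^t\|^2 .
\]
The logarithms telescope to $\ln(\frac1N\sum_ie^{-\sum_tx_i^t})\ge-\ln N-\sum_tx_{i^*}^t$, where $i^*$ is the best worker. Taking expectations and using $\E\sum_tx_{i^*}^t=L^*/4$ proves the bound. $\hfill\square$

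\textit{Proposition~\ref{P3}.} The vector $\pi^{t+1}$ is positive and sums to one. The coefficient of $\ell_i^t$ in $\pi_i^{t+1}$ is $-q_i^t(1-q_i^t)/4<0$, which is fixed before slot $t$. The incentive claim follows from \eqref{proper}.

Let $d_i^t=(\langle q^t,\ell^t\rangle-\ell_i^t)/4$ and $M_t=\sum_iq_i^te^{d_i^t}$. Jensen's inequality, \eqref{mgf} and \eqref{gap} give $0\le\ln M_t\le0.15\,\Delta_t(q^t)$. Since $q_i^{t+1}=q_i^te^{d_i^t}/M_t$ and $q_i^{T+1}\le1$,
\[
\sum_t\langle q^t,\ell^t\rangle-L^*\le4\ln N+4\sum_t\ln M_t .
\]
Also $q_i^{t+1}\ge\pi_i^{t+1}/M_t$. Hence $q^{t+1}$ and $\pi^{t+1}$ are within $1-1/M_t\le\ln M_t$ in total variation. Their aggregates differ by at most $\ln M_t$ in each coordinate, so the losses of these aggregates differ by at most $2\ln M_t$. With \eqref{gap},
\[
R(T)\le4\ln N+\sum_t\big(6\ln M_t-\Delta_t(q^t)\big)\le4\ln N .
\]
This completes the proof. $\hfill\square$

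\section{Proof of Proposition~\ref{P4}}\label{A4}

Write $\theta=\eta^2T=1/(64K)$ and $\delta=2^{-K}\le(NT)^{-2}$. Note that $K\ge4$. We will use
\begin{equation}\label{fact}
(2k+1)!/k!\le(k+1)(3K)^k\le(6K)^k\qquad(0\le k\le K).
\end{equation}

\textit{Step 1: Derivative bounds.} Let $\sigma_i(z)=e^{-z_i}/\sum_ke^{-z_k}$, so that $f_i=\E\sigma_i(\cdot+\xi)$. We have $\partial_v\sigma_i=\sum_k(v_k-v_i)\sigma_i\sigma_k$. Let $u$ be a monomial of degree $d$ in $\sigma_1,\dots,\sigma_N$, and let $v\in[0,1]^N$. Then $\partial_vu=\sum_kc_ku\sigma_k$ with constants $|c_k|\le d$. Since $\sum_k\sigma_k=1$, induction on $n$ gives
\begin{equation}\label{mono}
|\partial_{v_1}\cdots\partial_{v_n}u|\le d(d+1)\cdots(d+n-1)\,u\qquad(v_1,\dots,v_n\in[0,1]^N).
\end{equation}
Also $\sigma_i(z-v)\le e^\rho\sigma_i(z)$ for $v\in[0,\rho]^N$.

Let $\mathcal G$ consist of the functions $f_i$, $-\partial_if_i$ and $\partial_kf_i$ with $k\ne i$. Each is $g=\E u(\cdot+\xi)$, where $u$ is respectively $\sigma_i$, $\sum_{k\ne i}\sigma_i\sigma_k$ or $\sigma_i\sigma_k$. In every case $0\le u\le1$ and
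\begin{equation}\label{der}
|\partial_{v_1}\cdots\partial_{v_n}u(z-v)|\le(n+1)!\,e^{2\rho}u(z)\qquad(v\in[0,\rho]^N).
\end{equation}
By averaging, \eqref{der} also holds with $g$ in place of $u$.

Bernstein's inequality \cite[Ch.~11]{Boas} states that an entire function $\varphi$ of exponential type at most $\tau$ that is integrable on $\mathbb R$ satisfies $\|\varphi'\|_{L^1}\le\tau\|\varphi\|_{L^1}$. The density $\kappa$ has type $2K$, so $\|\kappa^{(n)}\|_{L^1}\le(2K)^n$. Placing the derivatives on the density, we obtain for every bounded measurable $\varphi$
\begin{equation}\label{band}
\|A_{s_1}\cdots A_{s_a}\E\varphi(\cdot+\xi)\|_\infty\le(4K\eta)^a\|\varphi\|_\infty .
\end{equation}

\textit{Step 2: A positive functional common to all workers.} Define
\begin{equation}\label{Es}
E_s=1-(1+D_s)e^{-D_s}=\int_0^1xD_s^2e^{-xD_s}\,dx .
\end{equation}
A set subscript denotes a product, as in $E_S=\prod_{s\in S}E_s$. With $z_H=\eta\sum_{s\in H}\ell^s$, let
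\[
\mathcal P_Hg=\sum_{S\subseteq H,\ |S|\le K}(-1)^{|S|}(E_Sg)(z_H).
\]
For $g\in\mathcal G$ and $|S|=k$, \eqref{der} and \eqref{Es} give $|E_Sg|\le2^{-k}\eta^{2k}(2k+1)!\,e^{2k\eta}g$. There are at most $T^k/k!$ such sets. By \eqref{fact} and $e^{2\eta}\le4/3$, their total contribution has absolute value at most
\[
(3K\theta e^{2\eta})^kg(z_H)\le16^{-k}g(z_H).
\]
The empty set contributes $g(z_H)$. Hence
\begin{equation}\label{pos}
\mathcal P_Hg\ge0\qquad(g\in\mathcal G).
\end{equation}

\textit{Step 3: The truncation error.} Fix $i<N$ and define
\begin{align*}
U_s&=1-(e^{B_s}+A_s)e^{-D_s}=\int_0^1\!\!\int_0^1A_s(D_s-xA_s)e^{-xA_s-y(D_s-xA_s)}\,dy\,dx,\\
V_s&=C_se^{-D_s}=\int_0^1(1-x)B_s^2e^{xB_s-D_s}\,dx .
\end{align*}
Then $U_s+V_s=E_s$. Factoring the shift $\prod_{s\in H}e^{D_s}$ out of \eqref{Q} gives
\[
\mathcal Q_H^ig=\sum(-1)^{|S|+|S'|}(V_SU_{S'}g)(z_H),
\]
where the sum is over disjoint $S,S'\subseteq H$ with $|S|\le K$. The terms with $|S|+|S'|\le K$ add up to $\mathcal P_Hg$.

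Let $g\in\mathcal G$, $|S'|=a$ and $|S|=b\le K$. Both $B_s$ and $D_s-xA_s$ are derivatives in directions from $[0,\eta]^N$. Bound these $a+2b$ derivatives of $u$ by \eqref{der} with $\rho=0$, and the $a$ factors $A_s$ by \eqref{band}. Shifts preserve the supremum norm, so
\[
\|V_SU_{S'}g\|_\infty\le(4K)^a2^{-b}\eta^{2a+2b}(a+2b+1)! .
\]
There are at most $T^{a+b}/(a!\,b!)$ such pairs. By \eqref{fact},
\[
\frac{(a+2b+1)!}{a!\,b!}=\binom{a+2b+1}{a}\frac{(2b+1)!}{b!}\le2^{a+2b+1}(6K)^b .
\]
These pairs therefore contribute at most $2(8K\theta)^a(12K\theta)^b\le2(3/16)^{a+b}$. At most $n+1\le2^n$ choices of $(a,b)$ have $a+b=n$. Thus
\begin{equation}\label{err}
|\mathcal Q_H^ig-\mathcal P_Hg|\le2\sum_{n>K}(3/8)^n\le\delta\qquad(g\in\mathcal G).
\end{equation}

\textit{Step 4: The shares are valid.} Let $q_i^t=\mathcal P_{[t-1]}f_i$ for all $i\le N$. By \eqref{pos}, $\sum_if_i=1$ and $\mathcal P_H1=1$, this is a probability vector. By \eqref{err},
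\begin{equation}\label{close}
|F_i^t-q_i^t|\le\delta\quad(i<N),\qquad|F_N^t-q_N^t|\le N\delta .
\end{equation}
The first term in \eqref{share} thus exceeds $-N\delta\ge-1/(2NT)$. The second is at least $1/(2NT)$. The shares are positive, and they sum to one by construction.

\textit{Step 5: Incentives.} Fix $s<t$ and put $H=[t-1]\setminus\{s\}$. In \eqref{Q}, the losses $\ell_i^s$ and $\ell_N^s$ appear only through $A_s$. Hence, for $i<N$,
\[
F_i^t=a_i+\eta\ell_i^s\,\mathcal Q_H^i(\partial_if_i)+\eta\ell_N^s\,\mathcal Q_H^i(\partial_Nf_i),
\]
where $a_i$ depends on neither loss. The two coefficients do not depend on slot $s$.

By \eqref{pos} and \eqref{err}, $\mathcal Q_H^ig\ge-\delta$ on $\mathcal G$. So the slope of $F_i^t$ in $\ell_i^s$ is at most $\eta\delta$ for $i<N$. The slope of $F_N^t$ in $\ell_N^s$ is $-\eta\sum_{i<N}\mathcal Q_H^i(\partial_Nf_i)\le\eta N\delta$. Both bounds are at most $1/(8NT^2)$, while the second term in \eqref{share} has slope at most $-1/(4NT^2)$.

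For every worker $i$, therefore, $\pi_i^t=a-c\,\ell_i^s$, where $a$ does not depend on $\ell_i^s$ and $c>0$ does not depend on slot $s$. If he is truthful after slot $s$, the later loss vectors are independent of slot $s$ and unaffected by his report in it. Condition on them and on the history. Then $c$ is constant and $\E a$ does not depend on his report. By \eqref{proper}, $b_i^s$ is his unique best report. $\hfill\square$

\section{Proof of Theorem~\ref{T2}}\label{A5}

We keep the notation of Appendix~\ref{A4}. Let $\Psi_t=\mathcal P_{[t]}\Phi$, so that $\Psi_0=\Phi(0)$. Apply $\mathcal P_{[t-1]}$ to the identity $(1+D_t)\Phi=(1-E_t)e^{D_t}\Phi$. This gives
\[
\Psi_{t-1}+\eta\langle q^t,\ell^t\rangle=\Psi_t+(-1)^{K+1}\sum_{|S|=K+1,\ \max S=t}(E_S\Phi)(z_{[t]}).
\]
Summing over $t$ and expanding $\Psi_T$,
\begin{equation}\label{tel}
\eta\sum_t\langle q^t,\ell^t\rangle\le\Phi(z_{[T]})-\Phi(0)+\sum_{S\subseteq[T],\ 1\le|S|\le K+1}\|E_S\Phi\|_\infty .
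\end{equation}
Since $\partial_v\Phi=\sum_iv_if_i$, \eqref{mono} bounds each derivative of $\Phi$ of order $2k$, in directions from $[0,1]^N$, by $(2k-1)!$. The sets of size $k\le K+1$ thus contribute at most
\[
(\theta/2)^k(2k-1)!/k!\le(k\theta)^k\le32^{-k}.
\]
So the last sum in \eqref{tel} is at most $1/31$.

Since $\E\xi_i=0$, we have $\Phi(z_{[T]})\le\eta L^*$. Also $\Phi(0)\ge-\ln N-\E\|\xi\|_\infty$. For $|x|\le K^{-1/2}$,
\[
(\sin x/x)^{2K}\ge(1-x^2/6)^{2K}\ge2/3 .
\]
The normalizing constant of $\kappa$ is therefore at least $K^{-1/2}$, and $\kappa(x)\le\sqrt K|x|^{-2K}$. Using $N\le2^K$ and $K\ge4$,
\[
\E\|\xi\|_\infty\le2+2N\sqrt K\int_2^\infty x^{1-2K}dx=2+\frac{4\sqrt K}{K-1}N4^{-K}\le3 .
\]
Finally, \eqref{share} and \eqref{close} give $\langle\pi^t,\ell^t\rangle\le\langle q^t,\ell^t\rangle+2N\delta+1/T$. Hence
\[
\Rs(T)\le\frac{\ln N+3+1/31}{\eta}+2NT\delta+1\le\frac{\ln N+4}{\eta},
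\]
because $2NT\delta\le1$ and $1/\eta\ge8$. $\hfill\square$

\section{Proof of Proposition~\ref{P5}}\label{A6}

Write $\osc(v)=\max_jv_j-\min_jv_j$.

\textit{Step 1: Validity and smoothness.} Let $\mathcal B_t=(-T,tT)^N$. On $\mathcal B_{T+1}$ we have $\epsilon\osc(z)\le2\epsilon T^2\le\nu$. There $\mu(z)$ is a probability vector with
\begin{equation}\label{floor}
\mu_j\ge(1-\gamma)q_j+\nu .
\end{equation}
A step has size at most $2/\nu\le T$, so it takes $\mathcal B_t$ into $\mathcal B_{t+1}$ for $t\le T$. The mechanism is therefore well defined.

By the implicit function theorem, $q$ is smooth, and
\begin{equation}\label{dq}
\partial_vq_j=-2\eta q_j^{3/2}\Big(v_j-\sum_k\omega_kv_k\Big),\qquad\omega_k=\frac{q_k^{3/2}}{\sum_lq_l^{3/2}} .
\end{equation}
By \eqref{floor}, $(1-\gamma)q_j^{3/2}\le\sqrt2\,\mu_j^{3/2}$. Also $\epsilon/(\eta\nu^{3/2})=8/(T\Lambda)\le0.1$. Thus
\begin{equation}\label{dmu}
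|\partial_v\mu_j|\le3\eta\mu_j^{3/2}\osc(v).
\end{equation}

\textit{Step 2: Reduction to monotonicity.} Fix $i$ and $s<t$, and let worker $i$ be truthful after slot $s$. For $u>s$, let $a_j^u\in[0,1]$ be the mean of $\ell_j^u$ under his belief. Given the past and $I_u=j$, the variable $X_u$ is Bernoulli with mean $a_j^u$. So $(Z^u)_{u>s}$ is a Markov chain. Define $W_u(z)=\E[\mu_i(Z^t)\mid Z^u=z]$ on $\mathcal B_u$. Then $W_t=\mu_i$, and for $s<u<t$,
\begin{equation}\label{back}
W_u(z)=W_{u+1}(z)+\sum_ja_j^u\mu_j(z)\,\E_Y\Big[W_{u+1}\Big(z+\frac{Ye_j}{\mu_j(z)}\Big)-W_{u+1}(z)\Big],
\end{equation}
where $Y$ is uniform on $[0,2]$. By backward induction, each $W_u$ is continuously differentiable.

If worker $i$ is selected in slot $s$, his expected share in slot $t$ is
\[
W_{s+1}(Z^s)+\E[\ell_i^s]\cdot\E_Y\big[W_{s+1}(Z^s+Ye_i/\pi_i^s)-W_{s+1}(Z^s)\big].
\]
By \eqref{proper}, it suffices to show that $\partial_iW_{s+1}<0$ throughout $\mathcal B_{s+1}$.

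\textit{Step 3: A martingale formula for the derivative.} Let $\varphi$ be continuously differentiable with $\varphi(0)=0$, and let $x>0$. Integration by parts gives $\E\varphi(Y/x)=\frac1x\E[(2-Y)\varphi'(Y/x)]$. Therefore
\[
\frac d{dx}\big(x\,\E\varphi(Y/x)\big)=\frac2x\E[(1-Y)\varphi'(Y/x)].
\]
Differentiate \eqref{back} in direction $v$, using this identity for the dependence on $\mu_j(z)$. The result is
\[
\partial_vW_u(z)=\E\Big[\Big\langle\nabla W_{u+1}(Z^{u+1}),\ v+2X_u(1-Y_u)\frac{\partial_v\mu_{I_u}(z)}{\mu_{I_u}(z)^2}e_{I_u}\Big\rangle\ \Big|\ Z^u=z\Big].
\]
Start the chain at any $Z^{s+1}=z\in\mathcal B_{s+1}$, and define $v^{s+1}=e_i$ and
\[
v^{u+1}=v^u+2X_u(1-Y_u)\frac{\partial_{v^u}\mu_{I_u}(Z^u)}{\mu_{I_u}(Z^u)^2}e_{I_u}.
\]
This is a martingale, since $Y_u$ has mean one and is independent of $(I_u,X_u)$ and the past. Iterating the derivative formula and using $\E v^t=e_i$,
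\begin{equation}\label{split}
\partial_iW_{s+1}(z)=\E[\partial_{v^t}\mu_i(Z^t)]=(1-\gamma)\E[\partial_{v^t}q_i(Z^t)]-\epsilon\Big(1-\frac1N\Big).
\end{equation}

\textit{Step 4: The martingale stays near $e_i$.} By \eqref{dmu}, each coordinate of $v^{u+1}-v^u$ has absolute value at most $6\eta\nu^{-1/2}\osc(v^u)$. Coordinate $j$ moves with probability at most $\mu_j(Z^u)$, and $\E(1-Y)^2=1/3$. Its conditional variance is therefore at most $12\eta^2\osc(v^u)^2$.

Divide the times $s+1,\dots,t$ into epochs $k=0,1,\dots$. Epoch $k$ ends, and the next begins, when $v$ first differs from its value at the start of the epoch by more than $3^k/2$ in some coordinate. Suppose epoch $k$ starts with $\osc(v)\le3^k$, as it does for $k=0$. Before it ends, $\osc(v)\le2\cdot3^k$. During the epoch, each coordinate therefore has increments bounded by $\frac3{8\Lambda}3^k$ and total conditional variance at most $\frac3{64\Lambda}9^k$. Only one coordinate moves at a time, so the next epoch starts with $\osc(v)\le3^{k+1}$. By induction, these bounds hold in every epoch.

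We apply Freedman's inequality \cite{Fr} in the following form. A martingale with increments bounded by $c$ and total conditional variance at most $V$ ever moves a distance $x$ from its start with probability at most $2\exp(-x^2/(2V+2cx/3))$. With $x=3^k/2$, the exponent is $-8\Lambda/7$. By a union bound over coordinates, an epoch that has started ends by time $t$ with conditional probability at most
\[
\delta=2Ne^{-\Lambda}=2N/T^4 .
\]
The number $n$ of completed epochs thus satisfies $\Pr(n\ge k)\le\delta^k$.

If $n=0$, then $v_i^t\ge\frac12\ge v_j^t$ for all $j\ne i$, and \eqref{dq} gives $\partial_{v^t}q_i\le0$. In all cases, $|\partial_{v^t}q_i|\le2\eta\,3^{n+1}$. Since $3\delta\le1/2$ and $T>48N$,
\[
\E[\partial_{v^t}q_i(Z^t)]\le2\eta\sum_{k\ge1}3^{k+1}\delta^k\le36\eta\delta\le\frac{4N}{T^4}<\frac\epsilon2 .
\]
As $1-1/N\ge1/2$, \eqref{split} is strictly negative. $\hfill\square$

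\section{Proof of Theorem~\ref{T3}}\label{A7}

Let $\Gamma(z)=\min_x\{\langle x,z\rangle-\frac2\eta\sum_j\sqrt{x_j}\}$, where $x$ ranges over probability vectors. The minimizer is $q(z)$, so $\nabla\Gamma=q$. By \eqref{dq}, $-2\eta q_j^{3/2}\le\partial_jq_j\le0$. For $y\ge0$, it follows that
\[
\Gamma(z+ye_j)\ge\Gamma(z)+yq_j(z)-\eta y^2q_j(z)^{3/2}.
\]
Now use $\E Y=1$, $\E Y^2=4/3$, $\mu_j\ge q_j/2$ and $\sum_j\sqrt{q_j}\le\sqrt N$ to get
\[
\E[\Gamma(Z^{t+1})-\Gamma(Z^t)\mid Z^t]\ge\langle q(Z^t),\ell^t\rangle-\tfrac83\eta\sqrt N .
\]
We have $\Gamma(0)=-2\sqrt N/\eta$ and $\E\Gamma(Z^{T+1})\le\min_i\E Z_i^{T+1}=L^*$. By \eqref{floor}, the vector $\mu-(1-\gamma)q$ is nonnegative with total mass $\gamma$, so $\langle\pi^t,\ell^t\rangle\le\langle q(Z^t),\ell^t\rangle+\gamma$. Summing over $t$,
\[
\E\Rs(T)\le\frac{2\sqrt N}\eta+\frac83\eta T\sqrt N+\gamma T\le(128+1+2)\sqrt{NT\ln T}.
\]
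The last term uses $\gamma T=8N\ln T$ and $N\ln T\le T/16$. $\hfill\square$

\end{document}
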